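# On the disjunctions whose lift-and-project facets are intersection cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balas and Kis related the equivalence of a lift-and-project (L&P) cut to a standard intersection cut (SIC) to the existence of a *regular* solution of the cut generating linear program. We determine the disjunctions for which these two properties always hold, and show that for every other disjunction they are hard to test. Fix a rational disjunction whose feasible set $U$ affinely spans its space. Apply it to polytopes with any number of further variables, and consider the cuts that define facets of full-dimensional disjunctive hulls. All these cuts are SICs if and only if $U$ is convex or a union of parallel hyperplanes. All of them are regular (with the trivial inequality allowed in each term) if and only if $U$ avoids two planar configurations, the empty triangle and the skew quadrilateral. Whenever one of these conditions fails, recognizing the corresponding property of a cut is NP-complete. For instance, for any fixed rational lattice-free triangle, it is NP-hard to decide whether some basis, feasible or not, yields an intersection cut from the triangle that separates a given point.

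**Keywords:** integer programming, disjunctive programming, intersection cuts, lift-and-project cuts, computational complexity

## 1 Introduction

Let a disjunction on $k$ variables be given by finitely many nonempty rational polyhedra,

$$U:=\bigcup_{t\in T}D_t,\qquad D_t:=\{x\in\mathbb R^k: D^tx\ge d_0^t\}.$$

We assume throughout that $\operatorname{aff}U=\mathbb R^k$. The disjunction is imposed on the first $k$ coordinates $x$ of a vector $z\in\mathbb R^n$, where $n\ge k$ is arbitrary. We write $\hat U:=U\times\mathbb R^{n-k}$ and $\hat D_t:=D_t\times\mathbb R^{n-k}$. The linear relaxation is a rational polytope

$$P:=\{z\in\mathbb R^n: a_i(z)\ge0,\ i\in M\},\qquad a_i(z):=\tilde A_iz-\tilde b_i,\quad \tilde A_i\ne0.$$

Bounds on variables, if there are any, are among these rows. The *disjunctive hull* is $P_D:=\operatorname{conv}(P\cap\hat U)$. For an affine function $f$, we call $f\ge0$ a *facet cut* if $P_D$ is $n$-dimensional, the inequality defines a facet of $P_D$, and some point of $P$ violates it.

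A *cobasis* is a set $J\subseteq M$ indexing $n$ linearly independent rows of $\tilde A$. It defines the cone $C(J):=\{z:a_j(z)\ge0,\ j\in J\}$, whose apex $z(J)$ need not lie in $P$. Let $S$ be a closed convex set whose interior contains $z(J)$ and misses $\hat U$. Let $\lambda_j^*\in(0,\infty]$ be the value of $a_j$ at which the $j$-th extreme ray of $C(J)$ leaves $S$. The *standard intersection cut* (SIC)

$$\sum_{j\in J}a_j(z)/\lambda_j^*\ge1 \tag{1}$$

is valid for $C(J)\cap\hat U$ [2]. We identify inequalities that differ by a positive factor.

The *lift-and-project* (L&P) cuts $f\ge 0$ come from the solutions of

$$f(z)\equiv\sum_{i\in M}u_i^ta_i(z)+v^t(D^tx-d_0^t)+\sigma_t,\qquad u^t,v^t,\sigma_t\ge0,\quad t\in T. \tag{2}$$

Up to normalization, these are the constraints of the cut generating linear program (CGLP). The inequality $f\ge0$ is *regular* if (2) has a solution in which all the $u^t$ are supported on one cobasis $J$. This is the condition of Balas and Kis [3], applied with the trivial inequality $0x\ge-1$ included in each term; its multiplier is $\sigma_t$. Theorem 6 uses this convention, while our negative results hold with or without it. A regular inequality is valid for $C(J)\cap\hat U$.

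For split disjunctions, SICs suffice to describe the disjunctive hull. This was shown by Balas and Perregaard [4] in the 0-1 case and by Andersen, Cornuéjols and Li [1] in general. Failures for particular other disjunctions appear in [1, 3, 15] and, for cross disjunctions, in [11]. Conforti and Del Pia [9] showed that relaxations with at most $n(h-1)$ rows suffice for a lattice-free polyhedron with $h$ facets.

The main result of [3], its Theorems 9–12, makes regularity the criterion for a L&P cut to be a SIC. The criterion is easily checked on one CGLP solution, but a cut may come from many solutions. Balas and Serra [5] therefore designed a mixed integer program that searches for a regular one. To our knowledge, two questions have remained open: for which disjunctions is the criterion always met, and how hard is it to test for the others? We answer both for facet cuts.

The answer uses the following notions. A finite set $X\subseteq U$ is *hollow* if it is the vertex set of a polytope that contains no other point of $U$. The polytope is called a *gap* if $|X|=2$ and an *empty triangle* if $|X|=3$. A *skew quadrilateral* is a planar convex quadrilateral whose intersection with $U$ consists exactly of two opposite sides that are not parallel. Every disjunction falls into one of three classes.

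| The set $U$ | Is a given facet cut a SIC? | Is it regular? |
|---|---|---|
| is convex or a union of parallel hyperplanes | always | always |
| is neither, and has no empty triangle and no skew quadrilateral | NP-complete | always |
| has an empty triangle or a skew quadrilateral | NP-complete | NP-complete |

The disjunction is fixed here, and the input consists of $P$ and the cut. Hardness is proved by reduction from PARTITION, with $n$ growing. We do not claim strong NP-hardness, or hardness for polytopes that are required to carry 0-1 bounds.

\*

Section 2 clarifies the relation between regular cuts and SICs and settles the first class (Theorem 2). Section 3 extends the regularity of split cuts to all disjunctions that avoid the two configurations (Theorem 6). Section 4 extracts a planar structure from each disjunction outside the first class. Section 5 turns this structure into hard instances (Theorem 12) and draws consequences for the disjunctions used in integer programming. Section 6 illustrates the construction numerically.

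## 2 Regular cuts and SICs

We begin with a version of the criterion of [3] that keeps track of the apex.

**Proposition 1.** *A facet cut $f\ge0$ is a SIC if and only if there is a cobasis $J$ such that $f\ge0$ on $C(J)\cap\hat U$ and, after positive scaling,*

$$f=\sum_{j\in J}\pi_ja_j-1\quad\text{with }\pi\ge0. \tag{3}$$

*In that case (2) has a solution supported on $J$ with all $\sigma_t=0$, and the cut is the SIC from $J$ and $S(v):=\{z: v^tD^tx\le v^td_0^t,\ t\in T\}$.*

*Proof.* Necessity follows from (1). Conversely, for each $t$ no point of $C(J)\cap\hat D_t$ has $f<0$. By Motzkin's transposition theorem there are $v^t,u,\mu,\mu_0\ge0$ with $\mu+\mu_0=1$ and

$$\delta_t:=v^t(D^tx-d^t_0)=\mu f-\sum_{j\in J}u_ja_j-\mu_0=\sum_{j\in J}\pi_j^ta_j-1,$$

where $\pi_j^t:=\mu\pi_j-u_j\le\pi_j$. Thus $f=\delta_t+\sum_j(\pi_j-\pi_j^t)a_j$, which is the required solution of (2).

The interior of $S(v)$ contains $z(J)$ and misses $\hat U$. The SIC from $S(v)$ has coefficients $\pi'_j=\max\{0,\max_t\pi_j^t\}\le\pi_j$, and

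$$f=\Big(\sum_j\pi_j'a_j-1\Big)+\sum_j(\pi_j-\pi_j')a_j.$$

Each summand is nonnegative on $P_D$ and hence vanishes on the facet. If $\pi_j>\pi_j'$ for some $j$, then $f$ is a positive multiple of $a_j$, so it is valid for $P$. This is excluded, so $\pi'=\pi$. □

Thus a facet cut that is a SIC is regular. The proof of the converse in [3, Theorem 9] uses the fact that the cut is violated by $z(J)$, and this does not follow from regularity alone. Take the disjunction $x_2\ge x_1\ \vee\ x_2\ge-x_1$ and

$$P=\{x\in\mathbb R^2: 2-3x_1-x_2\ge0,\ \ 2+3x_1-x_2\ge0,\ \ x_2\ge-4\}.$$

Then $P_D$ is the triangle with vertices $(0,2)$ and $(\pm1,-1)$. The facet cut $x_2+1\ge0$ is regular, because

$$x_2+1=\tfrac12(2\mp3x_1-x_2)+\tfrac32(x_2\pm x_1).$$

However, the apex $(0,2)$ satisfies the cut. Each of the other two cones contains one of the points $(\pm2,-2)\in U$, which violate it. So the cut is not a SIC, and we must treat the two properties separately. Cuts derived from an apex outside $S$ are studied by Towle and Luedtke [18].

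**Theorem 2.** *If $U$ is convex or a union of parallel hyperplanes, then every facet cut is a SIC.*

*Proof.* We use the theorem of [1, 4]: if $G$ is the open strip between two parallel rational hyperplanes, then $\operatorname{conv}(P\setminus G)$ is described by the rows of $P$ and the SICs from $\operatorname{cl}G$, taken over all cobases with $z(J)\in G$.

Under either hypothesis, $\operatorname{conv}\hat U$ is a polyhedron, and $\hat U$ arises from it by deleting finitely many (possibly no) disjoint open strips $G$ whose boundaries lie in $\hat U$. If $z\in G\cap\operatorname{conv}(P\setminus G)$, then $z$ lies on a segment of $P$ with both ends on $\operatorname{bd}G$, so $z\in P_D$. Therefore

$$P_D=P\cap\operatorname{conv}\hat U\cap\bigcap_G\operatorname{conv}(P\setminus G).$$

It follows that a facet cut is either a SIC from a strip or valid for $\hat U$. In the second case, an optimal cobasis for $\min\{f(z):z\in P\}<0$ gives (3), and Proposition 1 applies. □

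## 3 Disjunctions with only regular facet cuts

In this section $U$ has no empty triangle and no skew quadrilateral.

The same is then true of $\hat U$. Indeed, a configuration of $\hat U$ that projects injectively to $\mathbb R^k$ gives one of $U$. Otherwise its plane contains a direction along which $\hat U$ is invariant. Moving in this direction from a suitable vertex of the triangle, or from one of the two nonparallel sides of the quadrilateral, produces a forbidden point of $\hat U$. All gaps in this section are gaps of $\hat U$.

**Lemma 3.** *Let $z\notin\hat U$ be a convex combination $\sum_i\mu_iz^i$ of points of $\hat U$, and let $\varphi:\mathbb R^n\to\mathbb R$ be convex. Then $z=(1-\lambda)p+\lambda q$ for a gap $[p,q]$ and some $\lambda\in(0,1)$ with*

$$(1-\lambda)\varphi(p)+\lambda\varphi(q)\le\sum_i\mu_i\varphi(z^i).$$

*Proof.* Consider all representations of $z$ as a convex combination of points of the compact set $Q:=\hat U\cap\operatorname{conv}\{z^i\}$. Minimize first the mean of $\varphi$ and then the mean of $\|\cdot\|^2$. A minimizer exists because $\operatorname{conv}\{(y,\varphi(y),\|y\|^2):y\in Q\}$ is compact. Let $Y$ be its support.

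Suppose some $y\in\hat U$ is a convex combination, with positive weights, of two or more points of $Y$. Shifting a little weight from these points to $y$, in the same proportions, does not increase the first mean and decreases the second. So there is no such $y$, and $Y$ is hollow. Since $z\notin\hat U$ and there is no empty triangle, $|Y|=2$. □

**Lemma 4.** *Let $[p,q]$ and $[p',q']$ be distinct gaps through a point $z\notin\hat U$. Then the quadrilateral $Z:=\operatorname{conv}\{p,p',q,q'\}$ meets $\hat U$ exactly in two opposite sides, and these are parallel.*

*Proof.* The two gaps lie on different lines, so they are the diagonals of $Z$. We work in the plane of $Z$ and call $p,p',q,q'$ the corners.

Let $\Delta:=\operatorname{conv}\{z,p,p'\}$. The polytope $\operatorname{conv}(\hat U\cap\Delta)$ meets $[z,p]$ and $[z,p']$ only in $p$ and $p'$. The part of its boundary facing $z$ is a convex chain from $p$ to $p'$ with vertices in $\hat U$. The four chains obtained in this way bound a simple polygon $W\subseteq Z$. The interior of $W$ misses $\hat U$ and contains the relative interiors of both gaps. The interior angles of $W$ are less than $\pi$ at the corners and at least $\pi$ elsewhere. After inserting finitely many further vertices from $\hat U$, we may assume that each edge of $W$ is either a gap or *solid*, that is, contained in $\hat U$.

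The two edges at a corner cannot both be solid. If this happened at $p$, say, then two points close to $p$, one on each edge, would form an empty triangle with $q$.

Now let $e$ be an edge that is a gap, say on the chain from $p$ to $p'$. Triangulate $W$ by diagonals between its vertices, with $[p,q]$ among the diagonals. The triangle containing $e$ is not empty, so one of its other sides is a solid edge. At the vertex shared by this edge and $e$, the angle of $W$ is less than $\pi$ and no diagonal ends. That vertex is therefore a corner other than $p$ and $q$, so it is $p'$. The same argument with the diagonal $[p',q']$ shows that $p$ is an end of $e$. Hence $e=[p,p']$, and both neighbouring edges are solid.

Consequently, solid chains alternate with chains that consist of a single gap. After exchanging $p'$ and $q'$ if necessary, the chains from $p$ to $p'$ and from $q$ to $q'$ are solid, and $[p',q]$ and $[q',p]$ are gaps.

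If a chord through the interior of $W$ joins relative interior points of two solid edges, then these edges are parallel. Otherwise short pieces of them would span a skew quadrilateral. Chords close to $[p,q]$ and to $[p',q]$ now show that the solid edges at $p$ and at $p'$ are both parallel to the solid edge at $q$. The convex chain from $p$ to $p'$ lies in $\Delta$, so it turns by less than $\pi$ in total. As its first and last edges are parallel, it is the segment $[p,p']$. Likewise the other solid chain is $[q,q']$, and the two are parallel. □

**Lemma 5.** *For every $z\in\operatorname{conv}\hat U\setminus\hat U$ there are $\lambda\in(0,1)$ and a nonempty convex set $R$ such that the gaps through $z$ are exactly the segments*

$$[z-\lambda r,\ z+(1-\lambda)r],\qquad r\in R.$$

*Proof.* Let $Y$ be the set of ends of gaps through $z$, which is nonempty by Lemma 3. Write $y\sim y'$ if $[y,y']\subseteq\hat U$; this is a closed condition. Lemma 4 gives two facts.

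- Each $y\in Y$ is related to exactly one end of each gap through $z$.
- If $y,y'\in Y$ and $y\sim y'$, then $[y,y']\subseteq Y$, and $z$ divides the gaps starting at $y$ and at $y'$ in the same ratio.

By connectedness, all points of a segment contained in $Y$ are related to the same end of any given gap through $z$. Hence $\sim$ is an equivalence relation on $Y$ with two classes, and both classes are convex. Let $Y_0$ be one class and $\lambda$ the ratio measured from it. Take $R:=\{r:z-\lambda r\in Y_0\}$. □

For a split, testing whether $z\in P_D$ amounts to searching for a segment through $z$ with one end in each term; see Bonami [7]. Lemma 5 lets us use this idea in the present generality.

**Theorem 6.** *Suppose $U$ has no empty triangle and no skew quadrilateral. If $P_D$ is $n$-dimensional, then it is described by regular inequalities, and every facet cut is regular.*

*Proof.* For each cobasis, the regular inequalities form a polyhedral cone. So finitely many regular inequalities describe the set $P'$ of points that satisfy all of them. The rows of $P$ and the inequalities valid for $\hat U$ are regular, whence $P_D\subseteq P'\subseteq P\cap\operatorname{cl}\operatorname{conv}\hat U$. It suffices to prove $P'=P_D$, since each facet then occurs in the finite description.

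Suppose not, and choose $z\in\operatorname{int}P'\setminus P_D$. Then $z\in P\cap\operatorname{int}\operatorname{conv}\hat U$ and $z\notin\hat U$. Take $\lambda$ and $R$ from Lemma 5. The points $z-\lambda r$ and $z+(1-\lambda)r$ both lie in $P$ exactly when $r$ lies in the polytope

$$B:=\{r:\tilde A_ir\in I_i,\ i\in M\},\qquad I_i:=\Big[-\frac{a_i(z)}{1-\lambda},\ \frac{a_i(z)}{\lambda}\Big].$$

Both points lie in $\hat U$ when $r\in\operatorname{cl}R$. Since $z\notin P_D$, the sets $B$ and $\operatorname{cl}R$ are disjoint. So there is $\gamma$ with $\max_B\gamma r<\inf_R\gamma r$.

A basic optimal dual solution of $\max_B\gamma r$ gives a cobasis $J$ and numbers $\theta_j$ with

$$\gamma=\sum_{j\in J}\theta_j\tilde A_j,\qquad \max_{r\in B}\gamma r=\sum_{j\in J}\max_{\xi\in I_j}\theta_j\xi.$$

Hence there is $\varepsilon>0$ such that $\sum_{j\in J}\operatorname{dist}(\tilde A_jr,I_j)\ge\varepsilon$ for all $r\in R$. Put $\varphi:=\sum_{j\in J}\max\{0,-a_j\}$. For $r\in R$,

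$$(1-\lambda)\varphi(z-\lambda r)+\lambda\varphi(z+(1-\lambda)r)=\lambda(1-\lambda)\sum_{j\in J}\operatorname{dist}(\tilde A_jr,I_j)\ge\lambda(1-\lambda)\varepsilon. \tag{4}$$

For $y\in\operatorname{conv}\hat U$, let $\psi(y)$ be the infimum of $\sum_i\mu_i\varphi(z^i)$ over all convex combinations $y=\sum_i\mu_iz^i$ of points of $\hat U$. The function $\psi$ is finite and convex, and $\psi\le\varphi$ on $\hat U$. By Lemma 3 and (4), $\psi(z)>0$. A subgradient of $\psi$ at the interior point $z$ gives an affine function $f$ with $f(z)<0$ and $f+\varphi\ge0$ on $\hat U$.

Since $f+\varphi=\max_{u\in[0,1]^J}(f-\sum_ju_ja_j)$, linear programming duality gives for each $t$ a vector $u^t\in[0,1]^J$ with $f-\sum_ju_j^ta_j\ge0$ on $\hat D_t$. By Farkas' lemma, (2) holds with these $u^t$. So $f\ge0$ is regular and violated by $z\in P'$, a contradiction. □

As an example, let $k\ge2$ and consider an on/off disjunction $U=\{0\}\cup D$, where $D$ is a full-dimensional rational polyhedron not containing $0$. A hollow set has at most one point in each term, and every nondegenerate segment of $U$ lies in $D$. So Theorem 6 applies, although Theorem 2 does not.

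## 4 The structure of the remaining disjunctions

From now on $U$ is not convex. Let $h$ be the largest size of a hollow set, so that $2\le h\le|T|$. Let $X$ be hollow with $|X|=h$. An affine function $\delta$ is *admissible* at $p\in X$ if

- $\delta(p)=0$ and $\delta<0$ on $X\setminus\{p\}$;
- $\delta\ge0$ on every term containing $p$.

The second requirement amounts to finitely many inequalities, one for each generator of the tangent cones of these terms at $p$.

The next lemma adapts familiar arguments on Helly numbers [12, 13] and on contact points of maximal free sets [6, 16]; for unions of polyhedra see also [17].

**Lemma 7.** *Let $X$ be hollow with $|X|=h$.*

*(i) Each $p\in X$ has an admissible function.*

*(ii) For any choice of admissible functions $\delta_p$, $p\in X$, we have $\max_p\delta_p\ge0$ on $U$.*

*(iii) Replace each $p$ by a point $p'\in U$ with $\delta_p(p')=0$ and $\delta_q(p')<0$ for $q\ne p$. The new set is hollow, and the same functions are admissible for it.*

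*Proof.* (i) A term either misses $\operatorname{conv}X$ or meets it in one vertex. In both cases polyhedral separation gives an affine function that is nonnegative on the term and negative on $\operatorname{conv}X\setminus X$. So $\operatorname{conv}X\setminus X$ lies in an open convex set missing $U$, and by Zorn's lemma in a maximal one, $G$. Separating $G$ from each term shows that $G=\{\gamma_1<0,\dots,\gamma_{h'}<0\}$ for affine functions $\gamma_i$, which we take to be irredundant.

Each facet of $\operatorname{cl}G$ has a point of $U$ in its relative interior. Suppose the first does not. Then no point of $D_t$ satisfies $\gamma_1\le0$ and $\gamma_i<0$ for all $i\ge2$. Motzkin's theorem gives a function $\gamma'_t=\sum_i\mu_i\gamma_i-\mu_0$ that is nonnegative on $D_t$, with $\mu\ge0$ and $\mu_0+\sum_{i\ge2}\mu_i>0$. The open convex set $\{\gamma_t'<0,\ t\in T\}$ misses $U$ and contains both $G$ and the relative interior of the first facet. This contradicts maximality.

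Choosing one such point on each facet gives a hollow set, so $h'\le h$. Each point of $X$ lies on a facet, and no two lie on the same facet because their midpoint is in $G$. Hence each $p\in X$ lies on exactly one facet. The corresponding $\gamma_i$ is admissible at $p$: if a term through $p$ contained a point $y$ with $\gamma_i(y)<0$, then $[p,y]$ would meet $G$.

(ii) Suppose all $\delta_p$ are negative at $y\in U$, and put $Q:=\operatorname{conv}(X\cup\{y\})$. Then $\delta_p<0$ on $Q\setminus\{p\}$, so a term through $p$ meets $Q$ only in $p$. Thus $(U\cap Q)\setminus X$ is compact, nonempty and disjoint from $\operatorname{conv}X$. Let $y'$ be a point of this set closest to $\operatorname{conv}X$. All other points of $\operatorname{conv}(X\cup\{y'\})$ are closer to $\operatorname{conv}X$, and each $p$ is a vertex of this polytope, exposed by $\delta_p$. So $X\cup\{y'\}$ is hollow, a contradiction.

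(iii) At a convex combination of two or more new points with positive weights, all $\delta_p$ are negative. By (ii), such a point is not in $U$. Moreover, if a term through $p'$ contained a point $y$ with $\delta_p(y)<0$, then points of $[p',y]$ close to $p'$ would violate (ii). □

If $p\in D_t$, then $D_t\cap\{\delta_p=0\}$ is a face of $D_t$, so rational points are dense in it. By (iii), we may therefore take $X$ to be rational. Rational functions are then dense among the admissible ones. Neither these remarks nor Lemma 7 use $\operatorname{aff}U=\mathbb R^k$, so they also apply to rational plane sections of $U$.

A *frame* is a sequence of rational points $v_0,\dots,v_m$, $m\ge2$, in a plane $\Pi$, with the following properties.

- The points are the vertices, in order, of a convex polygon $Z$. They are distinct, except that $v_m=v_0$ is allowed.
- The relative interior of $Z$ misses $U$.
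- Each side $\Gamma_i:=[v_{i-1},v_i]$, $1\le i\le m$, has a point $p_i\in U$ in its relative interior.

The *weight vector* of a point of $\Gamma_i$ is indexed by the vertices of $Z$. It has the barycentric coordinates of the point at $v_{i-1}$ and $v_i$, and zeros elsewhere. We use three types of frames.

**Type A.** Here $m\ge3$, and the weight vectors of the points of $U$ on $\Gamma_1,\dots,\Gamma_m$ span the space of all vectors indexed by the vertices.

**Type B.** Here $m=h=2$, and $p_i$ is the midpoint of $\Gamma_i$. There are rational functions $\delta_1,\delta_2$, admissible for $\{p_1,p_2\}$, with $\delta_i=0$ on $\Gamma_i$. For $i=1,2$, the set $U$ contains a neighbourhood of $p_i$ in $\Gamma_i$.

**Type C.** This is the same as type B, except that the last property is required only for $i=2$.

**Lemma 8.** *If $U$ has an empty triangle, then it has a frame of type A.*

*Proof.* Let $\Pi$ be the plane through three points of a rational hollow set of maximum size. We apply Lemma 7 to $U\cap\Pi$ inside $\Pi$. Let $X$ be a rational hollow set of maximum size there, so $|X|\ge3$. For admissible functions $\delta_p$, the possibly unbounded polygon $S:=\{\delta_p\le0,\ p\in X\}$ has $|X|$ edges. Each edge has a point of $X$ in its relative interior, and the interior of $S$ misses $U$.

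Suppose first that some admissible $\delta_p$ vanishes on a one-dimensional face of a term through $p$. Then $\delta_p$ can be scaled to be rational, and we choose the other functions rational too. Take three consecutive edges of $S$, including the edge of $p$. Let $v_1,v_2$ be the vertices where they meet. Choose rational $v_0,v_3$ in the relative interiors of the two outer edges, beyond their points of $X$. This is a frame. One of its sides contains two points of $U$, whose weight vectors span the unit vectors of both its ends. Passing to adjacent sides and using their points $p_i$, we obtain the remaining unit vectors.

Otherwise, every admissible function at $p$ increases strictly along all nonzero vectors of the tangent cones at $p$. The admissible functions then form a nonempty, open and closed subset of the convex set

$$\{\delta:\ \delta(p)=0,\ \delta<0\text{ on }X\setminus\{p\}\}.$$

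So all functions in this set are admissible. Number $X$ cyclically as $p_1,\dots,p_m$. At $p_i$ choose a rational admissible function whose zero line is close to the line through $p_{i-1}$ and $p_i$. Then $S$ is bounded, and the vertex $v_i$ common to edges $i$ and $i+1$ is close to $p_i$. Put $v_0:=v_m$. The weight vectors of $p_1,\dots,p_m$ are close to the $m$ unit vectors, so they span. □

**Lemma 9.** *Let $h=2$. If $U$ has a skew quadrilateral, then it has a frame of type B. If $U$ is not a union of parallel hyperplanes, then it has a frame of type C.*

*Proof.* Given a skew quadrilateral, choose $p$ and $q$ in the relative interiors of its two sides in $U$. Choose them so that neighbourhoods of $p$ and $q$ in these sides lie in single terms $D$ and $D'$. Then $[p,q]$ is a gap, and admissible functions $\delta_p,\delta_q$ vanish on the respective neighbourhoods. The affine hulls of the faces

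$$F:=D\cap\{\delta_p=0\},\qquad F':=D'\cap\{\delta_q=0\} \tag{5}$$

therefore intersect. Let $v_1$ be a rational point of the intersection.

By Lemma 7(iii), we can move $p$ and $q$ to nearby rational points $p_1\in\operatorname{relint}F$ and $p_2\in\operatorname{relint}F'$. Choose rational admissible functions $\delta_1,\delta_2$ at these points. They vanish on $F$ and $F'$, respectively, and hence both vanish at $v_1$. Put

$$v_0:=2p_1-v_1,\qquad v_2:=2p_2-v_1. \tag{6}$$

The signs of $(\delta_1,\delta_2)$ at $v_0,v_1,v_2$ are $(0,-)$, $(0,0)$, $(-,0)$. So these points span a triangle, and by Lemma 7(ii) they form a frame of type B.

For the second statement, call a gap *oblique* if its ends can be named $p,q$ so that $\delta_p$ is nonconstant on the face $F'$ in (5), for some admissible $\delta_p,\delta_q$ and some terms $D\ni p$, $D'\ni q$. Given an oblique gap, choose $p_1,p_2,\delta_1,\delta_2$ as above, with $\delta_1$ so close to $\delta_p$ that it is nonconstant on $F'$. Choose a rational $v_1\in\operatorname{aff}F'$ with $\delta_1(v_1)=0$. Then (6) gives a frame of type C.

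It remains to show that if no gap is oblique, then $U$ is a union of parallel hyperplanes. Fix a gap $[p,q]$. Let $L_q$ be the linear span of the directions of all faces $F'$ in (5), over all admissible $\delta_q$ and all terms $D'\ni q$. Define $L_p$ similarly. By assumption, every admissible $\delta_p$ is constant along $L_q$, and every admissible $\delta_q$ is constant along $L_p$. We use the following observation, which also holds with $p$ and $q$ exchanged.

(∗) *If an affine function $\sigma$ vanishes at $p$ and $q$ and is constant along $L_q$, then $\delta_q+\theta\sigma$ is admissible for every admissible $\delta_q$ and every real $\theta$.*

Indeed, the admissible values of $\theta$ form a closed interval. At a finite end of it, the inequality of some generator along which $\sigma$ is nonconstant would be tight. That generator would belong to $L_q$, which is impossible.

Normalize admissible functions by $\delta_p(q)=\delta_q(p)=-1$. We claim that they are then unique. Suppose $\sigma\ne0$ is the difference of two normalized admissible functions at $p$. By (∗), all $\delta_q+\theta\sigma$ are admissible. Hence $\sigma$ is constant along $L_p$, and all $\delta_p+\theta\sigma$ are admissible as well. Since $\operatorname{aff}U=\mathbb R^k$, some $y\in U$ has $\sigma(y)\ne0$. For suitable $\theta$, both functions are negative at $y$, contrary to Lemma 7(ii). This proves the claim, at either end of any gap.

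By uniqueness, $\delta_q$ is constant along $L_q$. So (∗) applies to $\sigma:=\delta_p+\delta_q+1$, and uniqueness forces $\sigma=0$. Thus $G:=\{\delta_p<0,\ \delta_q<0\}$ is an open strip missing $U$.

The set $F_q:=U\cap\{\delta_q=0\}$ is convex, since a gap in it would form an empty triangle with $p$. Suppose it is not the whole hyperplane. Then some affine $\sigma$, nonconstant on the hyperplane, is nonnegative on $F_q$ and vanishes at a point $q'\in F_q$. By Lemma 7(iii), $[p,q']$ is a gap and $\delta_q$ is admissible at $q'$. Every generator at $q'$ along which $\delta_q$ is constant points into $F_q$. Hence $\delta_q+\varepsilon\sigma$ is also admissible for small $\varepsilon>0$, contradicting uniqueness. By symmetry, both boundary hyperplanes of $G$ lie in $U$.

So $U$ contains a hyperplane $H$, and the relative interior of every gap lies in an open strip that misses $U$ and has its boundary in $U$. All these strips are parallel to $H$. Suppose a hyperplane $H'$ parallel to $H$ contains points $y\in U$ and $y'\notin U$. Take an open ball around $y'$ that misses $U$. A point of this ball strictly between $H$ and $H'$ lies on a segment from $y$ to $H$, hence in a gap, hence in one of the strips. The ball misses the boundary of that strip, so the strip contains $y'$. It then contains $y$, a contradiction. □

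Next we extend a frame to the whole space. Let $c$ be the mean of the vertices of $Z$.

**Lemma 10.** *For every frame of type A, B or C there are rational points $w_1,\dots,w_{k-2}\in U$ and a polytope $S^*$ such that:*

*(i) the $w_l$ together with $\Pi$ affinely span $\mathbb R^k$;*

*(ii) $S^*$ contains $Z$ and all $w_l$, and its interior contains $c$ and misses $U$;*

*(iii) for type B, each $w_l$ has an index $i\in\{1,2\}$ such that $[y,w_l]\subseteq U$ for all $y\in U\cap\operatorname{relint}\Gamma_i$.*

*Proof.* There is a maximum $\Phi$ of finitely many rational affine functions with $\Phi\ge0$ on $U$, $\Phi\le0$ on $Z$ and $\Phi(c)<0$. For types B and C take $\Phi:=\max\{\delta_1,\delta_2\}$. For type A, no point of $D_t$ is a convex combination of the vertices of $Z$ with all weights positive. Motzkin's theorem gives a rational affine function that is nonnegative on $D_t$, nonpositive on $Z$ and negative at $c$. Take the maximum over $t$.

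Let $\Omega$ be a rational box with $Z\subseteq\operatorname{int}\Omega$ and $\operatorname{aff}(U\cap\Omega)=\mathbb R^k$. Consider the affine functions $\ell$ satisfying

$$\ell=0\text{ on }\Pi,\qquad \Phi+\ell\ge0\text{ on }U\cap\Omega .$$

The set $U\cap\Omega$ is a finite union of rational polytopes on each of which $\Phi$ is affine. It suffices to impose the inequalities at their vertices. So these functions form a polyhedron in a space of dimension $k-2$. It contains $0$, and it contains no line because $U\cap\Omega$ spans $\mathbb R^k$. Let $\ell$ be a vertex, and let $w_1,\dots,w_{k-2}$ be points that give linearly independent tight constraints. Then (i) and (ii) hold with $S^*:=\Omega\cap\{\Phi+\ell\le0\}$.

For (iii), put $\delta_i':=\delta_i+\ell$. No point of $U\cap\Omega$ makes both $\delta_1'$ and $\delta_2'$ negative, and $\max_i\delta_i'(w_l)=0$. Suppose both functions vanish at $w_l$. Then the triangle $p_1p_2w_l$ meets $U$ only within $[p_1,w_l]\cup[p_2,w_l]$. It is not an empty triangle, so one of these segments has a rational point of $U$ in its relative interior. Replace $w_l$ by that point; this preserves (i) and (ii).

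We may thus assume, say, $\delta_1'(w_l)=0>\delta_2'(w_l)$. For $y\in U\cap\operatorname{relint}\Gamma_1$, a gap inside $[y,w_l]$ would form an empty triangle with $p_2$. Hence $[y,w_l]\subseteq U$. □

## 5 The complexity of recognizing SICs and regular cuts

Fix a frame of type A, B or C. Form a list $(v_j)_{j\in V}$ consisting of the vertices of $Z$, the points $w_l$ and, for types A and C, a second copy $v_{1'}$ of $v_1$. Put $N:=|V|$, and for $s\in\mathbb R^V$ define

$$s_*:=1-\sum_{j\in V}s_j,\qquad x(s):=s_*c+\sum_{j\in V}s_jv_j .$$

We also define an affine function $g$ of $s$ and a set $E\subseteq V\setminus\{2\}$.

| Type | $g(s)$ | $E$ |
|---|---|---|
| A | $s_1-s_{1'}$ | $\{1,1'\}$ |
| B | $\frac14(s_0-\frac12)$ | $\{0\}$ |
| C | $\frac14(s_*+s_1-\frac12s_0)$ | $\{0\}$ |

**Lemma 11.** *These data have the following properties.*

*(i) The map $x(\cdot)$ is onto $\mathbb R^k$ and is constant along some nonzero vector $\kappa\ge0$. If $s\ge0$ and $s_*>0$, then $x(s)\notin U$.*

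*(ii) There are $N$ linearly independent rational vectors $s\ge0$ with $s_*=0$, $x(s)\in U$ and $s_2\ge|g(s)|$. At least one of them has $s_2>|g(s)|$.*

*(iii) For each $j\in E$ there is $s$ with $s_*>0$, $x(s)\in U$, $s_2\ge|g(s)|$, and $s_i\ge0$ for $i\ne j$.*

*(iv) For each $\tau\ne0$ there is $s$ with $s_*>0$, $x(s)\in U$, $s_2+\tau g(s)\ge0$, and $s_i\ge0$ for $i\ne2$.*

*(v) For types A and B, $g$ depends only on the variables $s_j$, $j\in E$. For type C, $g(\lambda e_j)\ne0$ whenever $\lambda<1$ and $j\notin E\cup\{2\}$, where $e_j$ is the $j$-th unit vector.*

*Proof.* Part (i) follows from Lemma 10, with $\kappa$ the vector that expresses $c$ as a convex combination of the $v_j$. For (v), note that in type C the value $g(\lambda e_j)$ is $\frac14$ for $j=1$ and $\frac14(1-\lambda)$ for the other indices in question.

We regard weight vectors as elements of $\mathbb R^V$. When $v_1$ has two copies, its weight may be split between them in any way.

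(ii) For type A, the weight vectors of the points of $U$ on the sides $\Gamma_i$, with equal split, have $g=0$. Together with the unit vectors of the $w_l$, they span the hyperplane $s_1=s_{1'}$. Add the weight vector of $p_2$ with a slightly unequal split.

For type C, points of $\Gamma_2$ near $p_2$, with varying splits, give three independent vectors supported on $\{1,1',2\}$, all with $s_2>|g|$. Add the weight vector of $p_1$ with equal split and the unit vectors of the $w_l$. These have $g=0$.

For type B, take the weight vectors of two points of $\Gamma_2$ near $p_2$, which have $s_2>\frac18=|g|$, and that of $p_1$, which has $g=0$. For each $w_l$ use Lemma 10(iii). If $i=2$, the midpoint of $[p_2,w_l]$ gives a vector with $s_2=\frac14>|g|$. If $i=1$, choose $y\in U\cap\operatorname{relint}\Gamma_1$ with weight $\theta>\frac12$ on $v_0$. The point $\frac1{2\theta}y+(1-\frac1{2\theta})w_l$ then gives a vector with $s_2=g=0$. In both cases the vector has positive weight on $w_l$ and none on the other points $w_{l'}$.

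All these vectors can be chosen rational.

For (iii) and (iv) we use one operation. Let $s\ge0$ be a weight vector of a point of $U\cap\operatorname{relint}\Gamma_i$, positive on all copies of the ends of $\Gamma_i$. Let $v_j$ be a vertex of $Z$ not on $\Gamma_i$. Since $v_j$ and $c$ lie on the same side of the line through $\Gamma_i$,

$$v_j=\mu c+\alpha v_{i-1}+\beta v_i,\qquad \mu>0,\quad \mu+\alpha+\beta=1.$$

For small $\varepsilon>0$, decrease $s_j$ by $\varepsilon$ and add $\alpha\varepsilon$ and $\beta\varepsilon$ to the weights of $v_{i-1}$ and $v_i$. This leaves $x(s)$ unchanged, makes $s_*=\mu\varepsilon>0$, and makes only $s_j$ negative. We call this *lowering* $s_j$.

(iii) Start from a weight vector of $p_3$ for type A, and of $p_2$ for types B and C. It has $s_2>|g|$. Lower $s_j$ slightly.

(iv) The weight vector of $p_1$, with equal split, has $s_2=g=0$. Perturb it so that $\tau g>0$. For types A and C, do this by changing the split; for type B, by moving the point within $U\cap\Gamma_1$. Then lower $s_2$ slightly. □

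We reduce from the NP-complete problem PARTITION [14], in the following form: given positive rationals $\omega_1,\dots,\omega_\nu$ with sum $1$, is there a subset with sum $\frac12$? Subset sums were used in a related way by Chandrasekaran, Kabadi and Murty [8] to show that detecting degeneracy in a linear program is hard.

**Theorem 12.** *Fix a rational disjunction with $\operatorname{aff}U=\mathbb R^k$.*

*(a) If $U$ is neither convex nor a union of parallel hyperplanes, then some facet cuts are not SICs, and it is NP-complete to decide whether a given facet cut is a SIC.*

*(b) If $U$ has an empty triangle or a skew quadrilateral, then some facet cuts are not regular, and it is NP-complete to decide whether a given facet cut is regular.*

*Proof.* Both problems are in NP. Once $J$ is guessed, the conditions of Proposition 1, or the solvability of (2) with support in $J$, can be checked by linear programming.

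By Lemmas 8 and 9, there is a frame of type A or C in case (a), and of type A or B in case (b). It depends only on $U$. Given an instance of PARTITION, let $P$ be defined in the $n=N+\nu$ variables $(s,\eta)$ by

$$s_j\ge0,\qquad j\in V\setminus\{2\}, \tag{7}$$

$$\eta_i\ge0,\qquad \eta_i+2\omega_ig(s)\ge0,\qquad i=1,\dots,\nu, \tag{8}$$

$$s_2-g(s)-\sum_i\eta_i\ge0, \tag{9}$$

$$s_*\ge-1. \tag{10}$$

Since $x(\cdot)$ is onto, a fixed rational affine change of the variables $s$ makes $x(s)$ the first $k$ coordinates. The cut is $f:=-s_*\ge0$. We refer to the two rows of (8) with the same $i$ as a pair.

*The cut is a facet cut.* For given $s$, the rows (8)–(9) can be satisfied exactly when $s_2\ge|g(s)|$. When this inequality is strict, their solutions $\eta$ form a $\nu$-dimensional simplex. In particular $s\ge0$ on $P$. So $P$ is bounded, and the cut is valid for $P_D$ by Lemma 11(i).

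Lemma 11(ii) gives $N+\nu$ affinely independent points of $P\cap\hat U$ with $f=0$. Take the vector in (ii) with $s_2>|g|$. Adding a small multiple of $\kappa$ gives a point of $P\cap\hat U$ with $f>0$. Multiplying it instead by a number slightly below $1$ gives a point of $P$ with $f<0$. Hence $f\ge0$ is a facet cut.

*Suppose that $\sum_{i\in K}\omega_i=\frac12$ for some $K$.* Let $J$ consist of (7), (9), the second row of each pair $i\in K$, and the first row of every other pair. The $\nu+1$ rows chosen from (8)–(9) add up to $s_2$. So the linear parts of the $n$ rows of $J$ span all the variables, and $J$ is a cobasis. Moreover, $f=\sum_{j\in J}a_j-1$, and $s\ge0$ on $C(J)$. By Lemma 11(i) and Proposition 1, the cut is a SIC and is regular.

*Suppose that there is no such $K$.* Let $J$ be any cobasis with $f\ge0$ on $C(J)\cap\hat U$. We make three observations.

1. $J$ contains the rows $s_j\ge0$ for $j\in E$. Otherwise the vector of Lemma 11(iii) extends to a point of $C(J)\cap\hat U$ with $f<0$.
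2. $J$ contains (9) and at least one row of each pair. Otherwise, for every $s$, the rows of $J$ from (8)–(9) can be satisfied by a suitable $\eta$, and Lemma 11(iv) gives a violating point.
3. $J$ contains both rows of some pair. Otherwise let $K$ be the set of pairs whose second row is in $J$, and choose $\eta$ to make the rows of $J$ from (8) tight. Then (9) reads $s_2+\tau g\ge0$ with $\tau=2\sum_{i\in K}\omega_i-1\ne0$. Again Lemma 11(iv) gives a violating point.

The two rows of a pair differ by a nonzero multiple of $g$. For types A and B, observations 1 and 3 and Lemma 11(v) therefore show that the rows of $J$ are linearly dependent. So no such $J$ exists, and the cut is neither regular nor a SIC.

For type C, suppose that the cut is a SIC from $J$. Then $s_*>0$ at $z(J)$, so (10) is not in $J$. Two complete pairs would be linearly dependent. Hence $J$ has exactly $\nu+2$ rows from (8)–(9), and so all rows of (7) but one. At $z(J)$ we get successively $g=0$, $\eta=0$ and $s_2=0$. Thus $s=\lambda e_j$ with $j\notin E\cup\{2\}$ and $\lambda<1$. This contradicts Lemma 11(v), so the cut is not a SIC.

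The reduction is polynomial. Any negative instance of PARTITION gives the asserted facet cuts. □

Theorems 2, 6 and 12 prove the classification stated in Section 1. For two important families, the middle class does not occur.

**Corollary 13.** *Both recognition problems are NP-complete in each of the following cases.*

*(i) $U=\mathbb R^k\setminus\operatorname{int}S$, where $S\ne\mathbb R^k$ is a full-dimensional rational polyhedron that is neither a halfspace nor a strip.*

*(ii) $U\supseteq\mathbb Z^k$, and $U$ is not a union of parallel hyperplanes.*

*Proof.* In case (i), relative interior points of three facets of $S$ form an empty triangle. If $S$ has only two facets, they are not parallel, and they yield a skew quadrilateral.

In case (ii), $U$ is not convex, since otherwise $U=\mathbb R^k$. If $h=2$, Lemma 9 gives $\delta_1,\delta_2$ with independent linear parts such that $\{\delta_1<0,\ \delta_2<0\}$ misses $U$. This set contains arbitrarily large balls and hence integer points, a contradiction. So $U$ has an empty triangle.

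In both cases there is a frame of type A or B, for which the reduction applies to both problems. □

Case (ii) includes every multi-branch split disjunction with two linearly independent split directions, and in particular the disjunctions tested in [5]. The hardness also extends to separation.

**Corollary 14.** *Under the hypothesis of Theorem 12(a), it is NP-hard to decide, for a given polytope $P$ and a rational point $z\in P$, whether some SIC cuts off $z$. In the case of Corollary 13(i), this remains true if only the SICs from $S\times\mathbb R^{n-k}$ are allowed.*

*Proof.* In the construction above, let $z^0$ be the mean of the $n$ affinely independent points on the facet, and let $z^1\in P$ have $f(z^1)<0$. Both can be computed in polynomial time. Put $z:=(1-\varepsilon)z^0+\varepsilon z^1$. For a positive instance of PARTITION, $f\ge0$ is a SIC that cuts off $z$.

Consider a negative instance. For each $J$, the vectors $\pi\ge0$ such that $\sum_{j\in J}\pi_ja_j\ge1$ holds on $C(J)\cap\hat U$ form a polyhedron whose vertices have polynomial encoding length. If one of these inequalities cuts off $z$, so does one given by a vertex. None of them is tight at $z^0$, since it would then be the facet cut, which would be a SIC by Proposition 1. The vertex inequalities therefore have slack at least $2^{-L}$ at $z^0$ and violation at most $2^L$ at $z^1$, where $L$ is a polynomial in the input size that does not depend on $J$. With $\varepsilon:=2^{-2L-1}$, no SIC cuts off $z$.

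For the last statement, take as terms the halfspaces complementary to the facets of $S$. The set $S(v)$ in Proposition 1 is then $S\times\mathbb R^{n-k}$. □

## 6 Numerical example

We use the disjunction of the example in [3],

$$x_1\le0\ \vee\ x_2\le0\ \vee\ x_1+x_2\ge2,$$

and a polytope built on the example of Cook, Kannan and Schrijver [10]. For $(m_1,m_2)=(2,2)$ or $(1,3)$, let $P\subseteq\mathbb R^6$ be given by

$$\begin{aligned}
&x_1-y\ge0,\qquad 2-x_1-x_2-y\pm w\ge0,\qquad y\ge-1,\\
&\eta_i\ge0,\qquad \eta_i+m_iw\ge0\quad(i=1,2),\\
&x_2-y-2w-\eta_1-\eta_2\ge0 .
\end{aligned}$$

In both cases, eliminating $\eta$ gives $x_2-y\ge2|w|$. If $y>0$, then $x_1>0$, $x_2>0$ and $x_1+x_2<2$. So $y\le0$ is valid for $P_D$.

The cut is tight at the points with $y=0$ and

$$(x_1,x_2,w)=(0,0,0),\ (2,0,0),\ (0,2,0),\ (0,1,\tfrac14),$$

and over the third of these $\eta$ ranges over a triangle. Moreover, $P_D$ has points with $y<0$, and $P$ has points with $y>0$. So $y\le0$ is a facet cut in both cases.

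For $(m_1,m_2)=(2,2)$ we have the identity

$$\begin{aligned}
2-3y={}&(x_1-y)+\tfrac12(2-x_1-x_2-y+w)+\tfrac12(2-x_1-x_2-y-w)\\
&+\eta_1+(\eta_2+2w)+(x_2-y-2w-\eta_1-\eta_2).
\end{aligned}$$

The six rows on the right form a cobasis with apex $x_1=x_2=y=\frac23$, $w=\eta_1=\eta_2=0$. The SIC from this cobasis and the triangle is $y\le0$.

**Proposition 15.** *For $(m_1,m_2)=(1,3)$, the cut $y\le0$ is not valid for $C(J)\cap\hat U$ for any cobasis $J$.*

*Proof.* Suppose it is valid for $J$. The two points with $x=(1,1)$, $y=\frac14$, $w=\pm\frac14$ and suitable $\eta$ lie in $\hat U$. Each violates the cut and just one row, namely one of the two rows containing $\pm w$. So $J$ contains both of these rows.

By linear independence, $J$ then contains at most one row of each pair $\eta_i\ge0$, $\eta_i+m_iw\ge0$. Make one row of each pair tight, choosing the row in $J$ if there is one. The last row becomes $x_2-y+\tau w\ge0$ with $\tau\in\{-2,-1,1,2\}$. The point with $x=(1,0)$, $y=\frac12$ and $w=\frac12\operatorname{sign}\tau$ then lies in $C(J)\cap\hat U$ and violates the cut. □

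The two polytopes have the same projection onto $(x,y,w)$ and share the facet cut $y\le 0$. That cut is a SIC for the first polytope and is irregular for the second.
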